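# On the Shortest Certifiable Bars in Persistence Diagrams of Gaussian-Smoothed Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap treats a point of a persistence diagram as noise when its lifetime is below a threshold of order $n^{-1/2}$. We ask how far any method can lower this threshold. We consider degree-zero diagrams of distributions that are smoothed by a Gaussian kernel of fixed bandwidth and supported in a ball of radius $R>1$ bandwidths. On the line, the optimal threshold has order $n^{-m/(2m-1)}$, where $m$ is the largest degree for which all zeros of the Hermite polynomial $He_m$ lie in $[-R,R]$. In higher dimensions, the order $n^{-1/2}$ is optimal if and only if $R>\sqrt2$. A single rule attains these rates without knowing $R$.

## Introduction

Let $P$ be a distribution on $\mathbb R^D$, and let $p$ be its convolution with a Gaussian kernel of fixed bandwidth. The persistence diagram of $p$ records when the components of its superlevel sets appear and merge. Given $n$ observations, Chazal et al. (2013) place a bootstrap confidence ball around the diagram of the kernel density estimate. Points farther from the horizontal axis than the radius of this ball are reported as signal. They end their paper by asking about the power of the resulting tests.

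The radius has order $n^{-1/2}$. Is a feature with a shorter lifetime really out of reach? Let $\varepsilon_n$ be the smallest lifetime above which some method reports every feature, with confidence $1-\alpha$, while never reporting more features than exist. Suppose that $P$ is supported in a ball of radius $R>1$ bandwidths, and let $z_m$ be the largest zero of the probabilists' Hermite polynomial $He_m$. In homological degree zero, we prove the following rates.

| Dimension | Radius | Order of $\varepsilon_n$ |
|---|---|---|
| $D=1$ | $z_m\le R<z_{m+1}$ | exactly $n^{-m/(2m-1)}$ |
| $D\ge2$ | $R<\sqrt{3/2}$ | exactly $n^{-2/3}$ |
| $D\ge2$ | $\sqrt{3/2}\le R<\sqrt2$ | at most $n^{-1/2-c(D,R)}$, with $c(D,R)>0$ |
| $D\ge2$ | $R=\sqrt2$ | $o(n^{-1/2})$ |
| $D\ge2$ | $R>\sqrt2$ | exactly $n^{-1/2}$ |

The last lower bound already holds at the torus used as an example by Chazal et al. We also find the minimax error for estimating the lifetime of a short bar, in the first, second and last rows and at all but a discrete set of radii in the third. The gains come from a stability theorem that is stronger than the usual one for short bars. Its exponent is set by how flat a critical point of $p$ can be.

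The closest earlier results are the confidence sets of Fasy et al. (2014) and the bottleneck bootstrap of Chazal et al. (2018). At a fixed bandwidth, both have radius of order $n^{-1/2}$. The minimax results of Bubenik et al. (2010) and Henneuse (2024) concern unsmoothed functions. One-sided inference for the number of modes is due to Donoho (1988). Certifying modes through estimated derivatives is the idea of Chaudhuri and Marron (2000), Dümbgen and Walther (2008) and Genovese et al. (2016). We know of no earlier minimax separation rate in terms of persistence at a fixed bandwidth.

We also borrow from the theory of mixtures. Lower bounds built at singular points appear in Heinrich and Kahn (2018), and moment matching by Gauss–Hermite quadrature appears in Wu and Yang (2020). Polyanskiy and Wu (2020) bound the number of critical points of $p$ on the line. Wang (2026) proves that this number is finite in every dimension when $P$ has finite support.

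Section 1 sets up the problem. In Section 2 we bound the flatness of $p$, prove upper and lower bounds, and combine them in Theorem 2.11.

## 1 Background

We scale the bandwidth to one. Let $\varphi$ be the standard Gaussian density on $\mathbb R^D$, and let $B_R$ be the closed ball of radius $R$ about the origin. The set $\mathcal M_R$ of probability measures on $B_R$ is compact in the weak topology. For $P,Q\in\mathcal M_R$ we write $p=P*\varphi$, $q=Q*\varphi$ and $f=\log p$. Weak convergence of $P$ implies locally uniform convergence of $f$ and all its derivatives.

We fix $\alpha\in(0,1/2)$. Constants $c,C$ may change from line to line. They never depend on $n$, or on the parameter $\tau$ introduced below.

### 1.1 Persistence Diagrams and Caps

A component of the superlevel sets of $p$ is born at a level $b$. It dies at the level $d<b$ where it merges with an older component, with ties in age broken in a fixed order. The oldest component is given $d=0$. We call $(b,d)$ a *bar* and $b-d$ its *lifetime*; see Edelsbrunner and Harer (2010).

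The critical set of $p$ is compact and analytic, so it has finitely many components. Hence the number $N(p)$ of bars is finite. We list the lifetimes as $\ell_1(p)\ge\ell_2(p)\ge\cdots$, padded with zeros, and let $N_\varepsilon(p)$ count those greater than $\varepsilon$.

Let $0<t<p(x)$, and let $U$ be the component of $\{p>p(x)-t\}$ that contains $x$. If $p\le p(x)$ on $U$, we call $U$ a *cap* with *summit* $x$, *depth* $t$ and *radius* $\sup_{y\in U}|y-x|$.

**Lemma 1.1 (Caps).**

(a) *If $0<t<\ell_j(p)$, then $p$ has $j$ disjoint caps of depth $t$.*

(b) *If $U_1,\dots,U_j$ are disjoint bounded open sets with $\max_{\overline U_i}q-\max_{\partial U_i}q\ge t>0$ for each $i$, then $\ell_j(q)\ge t$.*

(c) *If $U$ is a cap of $p$ with depth $t$ and radius $\rho$, then*
$$\max_{\overline U}q-\max_{\partial U}q\ \ge\ t-\min\{\rho\|\nabla p-\nabla q\|_\infty,\ 2\|p-q\|_\infty\}.$$

*Proof.* (a) Take birth points $x_1,\dots,x_j$ of the $j$ longest bars. The component of $\{p>p(x_i)-t\}$ containing $x_i$ has no higher point and no birth point of an older bar. It is therefore a cap. If two of these caps met, the one with the older summit would lie inside the other, which is impossible.

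(b) Let $b_i=\max_{\overline U_i}q$. At levels above $b_i-t$, the components that meet $U_i$ stay inside $U_i$. The oldest of them is born at $b_i$ and cannot die above $b_i-t$.

(c) If $x$ is the summit and $y\in\partial U$, then $p(x)-p(y)=t$. Compare this with $q(x)-q(y)$. ∎

In particular, $|\ell_j(p)-\ell_j(q)|\le2\|p-q\|_\infty$, as in the stability theorem of Cohen-Steiner et al. (2007).

### 1.2 The Bootstrap Threshold and Two Benchmarks

Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $\hat p=P_n*\varphi$. Write $\|g\|_{C^1}=\|g\|_\infty+\|\nabla g\|_\infty$. At each frequency, the empirical characteristic function has mean absolute error at most $n^{-1/2}$. Fourier inversion therefore gives
$$\mathbb E\|\hat p-p\|_{C^1}\le K/\sqrt n,\qquad K=(2\pi)^{-D/2}(1+\sqrt D).\tag{1}$$

The bootstrap estimates the $1-\alpha$ quantile $c_n$ of $\|\hat p-p\|_\infty$ and reports $N_{2c_n}(\hat p)$ features. When $\|\hat p-p\|_\infty\le c_n$, this count lies between $N_{4c_n}(p)$ and $N(p)$. We compare it with the best possible count.

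**Definition 1.2.** The *resolution* $\varepsilon_n$ is the infimum of those $\varepsilon$ for which some statistic $\widehat N$ satisfies
$$\mathbb P\big(N_\varepsilon(p)\le\widehat N\le N(p)\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal M_R.$$
For $0<\tau\le1$, the *lifetime risk at scale $\tau$* is
$$r_n(\tau)=\sup_{j\ge2}\ \inf_{\hat\ell}\ \sup_{P\in\mathcal M_R:\ \ell_j(p)\le\tau}\mathbb E\,|\hat\ell-\ell_j(p)|.$$

Our lower bounds use Le Cam's method (Tsybakov, 2009) in the following form.

**Lemma 1.3 (Two Points).** *Let $P,Q\in\mathcal M_R$ satisfy $|dQ/dP-1|\le(1-2\alpha)/\sqrt n$, and let $j\ge2$. If $\ell_j(p)=0$, then $\varepsilon_n\ge\ell_j(q)$. If $\ell_j(p),\ell_j(q)\le\tau$, then $r_n(\tau)\ge|\ell_j(p)-\ell_j(q)|/8$.*

*Proof.* By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the total variation distance $T$ between $P^n$ and $Q^n$ is at most $(1-2\alpha)/\sqrt2$. If $\ell_j(p)=0$ and a valid count exists for some $\varepsilon<\ell_j(q)$, then $P^n(\widehat N\ge j)\le\alpha$ and $Q^n(\widehat N\ge j)\ge1-\alpha$. This contradicts the bound on $T$. For the second claim, the two risks of any estimator add up to at least $(1-T)|\ell_j(p)-\ell_j(q)|$. ∎

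### 1.3 Degenerate Critical Points

The *tilted law* $\nu$ at a point $x_0$ is the law of $Y-x_0$, where $Y$ has distribution $\varphi(x_0-y)P(dy)/p(x_0)$. It satisfies
$$f(x_0+x)-f(x_0)=\log\int e^{x\cdot y}\,\nu(dy)-\tfrac12|x|^2.\tag{2}$$
Every probability measure $\nu$ on $B_R-x_0$ is the tilted law of some $P\in\mathcal M_R$: normalize $e^{|y|^2/2}\nu(dy)$ and translate by $x_0$.

By (2), $\nabla f(x_0)$ is the mean of $\nu$, and $\nabla^2f(x_0)=\operatorname{Cov}\nu-I$. If $R\le1$, then $f$ is concave and there is only one bar. At a critical point we have $x_0\in B_R$ and
$$\operatorname{tr}\operatorname{Cov}\nu\le R^2-|x_0|^2.\tag{3}$$

**Definition 1.4.** A *crest* is a critical point $x_0$ at which $\nabla^2f$ is negative semidefinite. If the kernel of $\nabla^2f(x_0)$ has dimension at least two, the *order* of the crest is $\infty$.

Otherwise, choose orthonormal coordinates $(u,v)\in\mathbb R\times\mathbb R^{D-1}$, centered at $x_0$, in which $\partial_v^2f(x_0)$ is negative definite. The equation $\partial_vf=0$ defines an analytic *ridge* $v=v(u)$, and $g(u)=f(u,v(u))$ is the *profile*. The order of the crest is the order of vanishing of $g(u)-g(0)$ at zero.

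We write $k_D(R)$ for the supremum of the orders of all crests, over all $P\in\mathcal M_R$.

The order does not depend on the coordinates. By the splitting lemma, finite order $k$ means a singularity of type $A_{k-1}$ (Arnold et al., 1985). Near $x_0$, the critical points of $f$ are the points of the ridge where $g'=0$. Every summit is a crest, and a nondegenerate maximum has order two.

Suppose that the kernel is a line, and take it as the $u$-axis. Let $(U,V)\sim\nu$, so that $\mathbb EU^2=1$ and $\mathbb EUV=0$. Put
$$\Sigma=\operatorname{Cov}V,\qquad w=\mathbb EU^2V,\qquad \xi=(I-\Sigma)^{-1}w.$$
The cumulant expansion of (2) is
$$-\tfrac12v^\top(I-\Sigma)v+\tfrac16u^3\,\mathbb EU^3+\tfrac12u^2\,w\cdot v+\tfrac1{24}u^4(\mathbb EU^4-3),$$
up to $O(|u|^5+|u|^3|v|+|u||v|^2+|v|^3)$. Hence $v(u)=\tfrac12u^2\xi+O(u^3)$ and
$$g(u)-g(0)=\frac{\mathbb EU^3}{6}\,u^3+\frac{\mathbb EU^4-3+3\,w\cdot\xi}{24}\,u^4+O(u^5).\tag{4}$$

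## 2 Limits of the Bootstrap

By Lemma 1.1(c), a small error in the gradient can erase a cap only if the cap is wide relative to its depth. We first determine how wide a shallow cap can be, and then turn the answer into rates.

### 2.1 Flatness

A family of distributions satisfies *condition* $(C_k)$ if, for some $C$ and $t_0>0$, every cap of depth $t\le t_0$ has radius at most $Ct^{1/k}$. We set $1/\infty=0$.

Condition $(C_\infty)$ always holds on $\mathcal M_R$. Indeed, $p\ge\varphi_R:=(2\pi)^{-D/2}e^{-2R^2}$ at every summit, so all caps of depth at most $\varphi_R/2$ lie in one fixed ball.

**Lemma 2.1 (Small Caps).**

(a) *Suppose that every crest of $p_0$ has finite order, and let $k$ be the largest order. On a neighborhood of $P_0$ in $\mathcal M_R$, all crests have order at most $k$, the number of bars is bounded, and $(C_k)$ holds.*

(b) *Suppose that, for all $P\in\mathcal M_R$, every connected set of critical points is a single point. Then the radii of caps tend to zero with their depths, uniformly on $\mathcal M_R$.*

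*Proof.* (a) The crests of $p_0$ are isolated and form a compact set, so there are finitely many. Fix one, of order $k_0$. By the implicit function theorem, there is a box $W$ about it, an interval in $u$ times a ball in $v$, such that for all $P$ near $P_0$:

- $\partial_v^2f\preceq-cI$ on $W$;
- $f(u,\cdot)$ has an interior maximizer $v_P(u)$, and $|v_P'|\le C$;
- the profile $g_P(u)=f(u,v_P(u))$ satisfies $|g_P^{(k_0)}|\ge c$.

By Rolle's theorem, $W$ contains at most $k_0-1$ critical points of $p$. Each crest among them has order at most $k_0$. A limit of crests is a crest, so for $P$ near $P_0$ every crest lies in one of the concentric boxes of half the size. This proves the first two claims.

Let $\Omega$ be a cap of depth $t\le\varphi_R/2$, with summit $x$ in the half-size box. On $\Omega$ we have $f(x)-Ct\le f\le f(x)$. Let $\Omega'$ be the component of $\Omega\cap\operatorname{int}W$ that contains $x$.

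If $(u,v)\in\Omega'$, then $f$ increases along the segment from $(u,v)$ to $(u,v_P(u))$, so this segment lies in $\Omega$. It follows that
$$|v-v_P(u)|^2\le Ct,\qquad f(x)-Ct\le g_P(u)\le f(x).$$
The projection of $\Omega'$ to the $u$-axis is thus an interval on which $g_P$ varies by at most $Ct$. Taking a finite difference of order $k_0$ shows that its length is at most $Ct^{1/k_0}$. Therefore $\operatorname{diam}\Omega'\le Ct^{1/k_0}$. For small $t$, the closure of $\Omega'$ misses $\partial W$, and so $\Omega'=\Omega$.

(b) Let $L$ bound $\|\nabla^2p\|$ on $\mathcal M_R$. If $y$ lies in a cap of depth $t$, so does the segment from $y$ to $y+\nabla p(y)/L$. Along it, $p$ gains at least $|\nabla p(y)|^2/(2L)$. Hence $|\nabla p|^2\le2Lt$ on the cap.

Suppose there were caps with depths tending to zero and radii at least $\rho>0$. Along a subsequence, the distributions converge weakly and the closed caps converge in Hausdorff distance. The limit is a connected set of critical points with diameter at least $\rho$, a contradiction. ∎

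If all crests have finite order on $\mathcal M_R$, then compactness shows that $k=k_D(R)$ is finite. It also shows that $N(p)$ is bounded and $(C_k)$ holds on all of $\mathcal M_R$.

**Theorem 2.2 (Flatness).** *Let $R>1$.*

(a) *If $z_m\le R<z_{m+1}$, then $k_1(R)=2m$.*

(b) *If $D\ge2$ and $R<\sqrt{3/2}$, then $k_D(R)=4$.*

(c) *If $R<\sqrt2$, then $k_D(R)<\infty$. If $R=\sqrt2$, then every connected set of critical points is a single point.*

*Proof.* (a) Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. Suppose that a crest $x_0$ has order greater than $2m$. By (2), its tilted law $\nu$ has the same first $2m$ moments as $\gamma$. Put
$$\pi_+(y)=\frac{He_{m+1}(y)}{y-z_{m+1}},\qquad\pi_-(y)=\pi_+(-y),\qquad S=\int\pi_\pm^2\,d\gamma.$$
Orthogonality gives $\int y\,\pi_\pm^2\,d\gamma=\pm z_{m+1}S$. The polynomials $\pi_\pm^2$ and $y(\pi_+^2-\pi_-^2)$ have degree at most $2m$. Since $|y+x_0|\le R$ on the support of $\nu$,
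$$2z_{m+1}S=\int(y+x_0)(\pi_+^2-\pi_-^2)\,d\nu\le2RS.$$
This contradicts $R<z_{m+1}$.

For the reverse inequality, let $\nu_m=\sum_i\omega_i\delta_{y_i}$ be the Gauss–Hermite rule. It is the probability measure on the zeros of $He_m$ that agrees with $\gamma$ on polynomials of degree less than $2m$. Thus $\int He_j\,d\nu_m=0$ for $1\le j<2m$, while
$$\int He_{2m}\,d\nu_m=\int(He_{2m}-He_m^2)\,d\gamma=-m!.$$
Let $P^{(m)}\in\mathcal M_R$ have tilted law $\nu_m$ at the origin. The identity $e^{uy-u^2/2}=\sum_jHe_j(y)u^j/j!$ gives
$$f(u)-f(0)=-\frac{m!}{(2m)!}\,u^{2m}+O(u^{2m+1}).\tag{5}$$
So the origin is a crest of order $2m$. This remains true if $P^{(m)}$ is placed on a coordinate axis of $\mathbb R^D$.

(b) Since $z_2=1$, the measure $P^{(2)}$ shows that $k_D(R)\ge4$. At a degenerate crest, (3) shows that the kernel is a line and $\|\Sigma\|<1/2$. If the order exceeds four, then $\mathbb EU^3=0$ by (4). We have $|U+a|\le R$ for a constant $a$, so
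$$\mathbb EU^4\le\mathbb EU^2(U+a)^2\le R^2<3/2.$$
Since $w=\mathbb E(U^2-1)V$, the Cauchy–Schwarz inequality gives $|w|^2\le(\mathbb EU^4-1)\|\Sigma\|<1/4$. Hence $w\cdot\xi<1/2$. The quartic coefficient in (4) is then negative, a contradiction.

(c) We may assume $D\ge2$. Let $R\le\sqrt2$, and let $Z$ be the compact set of non-isolated critical points. Suppose that $x_0$ is a point of $Z$ of largest norm and that $R^2-|x_0|^2<2$.

The Hessian at $x_0$ is singular, so $\operatorname{Cov}\nu$ has the eigenvalue one. By (3), its other eigenvalues are at most $R^2-|x_0|^2-1<1$. Thus $x_0$ is a crest whose kernel is a line, and
$$1-\|\Sigma\|\ge2-R^2+|x_0|^2\ge|x_0|^2.$$
The analytic function $g'$ has a non-isolated zero. So $g$ is constant, and the ridge $x_0+(u,v(u))$ lies in $Z$.

The squared norm along the ridge is largest at $u=0$. Differentiating twice gives $1+x_0\cdot(0,\xi)\le0$, and so $|x_0||\xi|\ge1$. Therefore
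$$w\cdot\xi=\xi^\top(I-\Sigma)\xi\ge|x_0|^2|\xi|^2\ge1.$$
As $\mathbb EU^4\ge1$, the quartic coefficient in (4) is positive. This contradicts the constancy of $g$.

We conclude that $Z\subseteq\{0\}$ when $R=\sqrt2$, which proves the second claim. When $R<\sqrt2$, the set $Z$ is empty, and (3) rules out kernels of dimension two or more. Every crest then has finite order, and the remark after Lemma 2.1 applies. ∎

**Example 2.3 (Triangle).** Let $\nu$ be uniform on the points $(\pm\sqrt{3/2},1/2)$ and $(0,-1)$, which lie on a circle of radius $5/4$. Here $\mathbb EU^4=3/2$, $w=1/2$ and $\xi=1$. The quartic coefficient in (4) vanishes, and the profile is even. So $k_2(5/4)\ge6$, although $k_1(5/4)=4$. In particular, the constant $\sqrt{3/2}\approx1.225$ in part (b) cannot be raised beyond $1.25$.

### 2.2 Upper Bounds

Flatness controls how much a short bar can move.

**Theorem 2.4 (Stability of Short Bars).** *Suppose that $(C_k)$ holds on $\mathcal M_R$, where $2\le k\le\infty$. Then, for all $P,Q\in\mathcal M_R$ and all $j$,*
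$$\big|\ell_j(p)^{1-1/k}-\ell_j(q)^{1-1/k}\big|\le C\|p-q\|_{C^1}.$$
*Consequently, $r_n(\tau)\le C\min\{\tau,\ n^{-1/2}\tau^{1/k}\}$.*

*Proof.* Put $\beta=1-1/k$ and $\delta=\|p-q\|_{C^1}$, and suppose that $\ell=\ell_j(p)>\ell_j(q)$. After enlarging $C$, every cap of any depth $t$ has a radius $\rho$ with $\min\{\rho,2\}\le Ct^{1/k}$.

The three parts of Lemma 1.1, with $t\uparrow\ell$, give $\ell_j(q)\ge\ell\,(1-C\delta\ell^{-\beta})$. Since $(1-x)_+^\beta\ge1-x$ for $x\ge0$, we get $\ell_j(q)^\beta\ge\ell^\beta-C\delta$.

If $\ell_j(p)\le\tau$, the estimator $\min\{\ell_j(\hat p),\tau\}$ has error at most $\tau$. By the inequality just proved and the mean value theorem, its error is also at most $C\tau^{1/k}\|\hat p-p\|_{C^1}$. Now apply (1). ∎

To count features, we do not need to know $k$ or $R$. We proceed in three steps.

1. Compute $\hat p$, and set $\delta_n=K/(\alpha\sqrt n)$.
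2. Call a cap of $\hat p$ *steep* if its depth exceeds $\delta_n$ times its radius.
3. Report the largest number $\widehat N$ of pairwise disjoint steep caps.

**Theorem 2.5 (Steep Caps).** *For every $P\in\mathcal M_R$ and every $n$, with probability at least $1-\alpha$, we have $\widehat N\le N(p)$, and every cap of $p$ whose depth exceeds $3\delta_n$ times its radius contains a steep cap of $\hat p$.*

*On this event, for any family satisfying $(C_k)$ and all large $n$,*
$$N_\varepsilon(p)\le\widehat N\le N(p)\qquad\text{with}\qquad\varepsilon=Cn^{-k/(2k-2)}.$$
*For $k=\infty$, the exponent is read as $-1/2$.*

*Proof.* By (1) and Markov's inequality, $\|\nabla\hat p-\nabla p\|_\infty\le\delta_n$ with probability at least $1-\alpha$. We work on this event. Lemma 1.1(c) and (b), applied to disjoint steep caps, give $\widehat N\le N(p)$.

Let $\Omega$ be a cap of $p$ with radius $\rho$ and depth $t>3\delta_n\rho$. Let $\hat x$ maximize $\hat p$ on $\overline\Omega$, and put $t'=t-\delta_n\rho$. By Lemma 1.1(c), the component of $\{\hat p>\hat p(\hat x)-t'\}$ containing $\hat x$ lies in $\Omega$. It is a cap of radius at most $2\rho$ and depth $t'>2\delta_n\rho$, so it is steep.

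Under $(C_k)$, take $\varepsilon$ to be a large multiple of $\delta_n^{k/(k-1)}$. For large $n$, every cap of depth $\varepsilon$ then satisfies $\varepsilon>3\delta_n\rho$. Lemma 1.1(a) gives $\widehat N\ge N_\varepsilon(p)$. ∎

The proof uses only a confidence band for the gradient. In practice, one would replace $\delta_n$ by the bootstrap quantile of $\|\nabla\hat p^*-\nabla\hat p\|_\infty$, where $\hat p^*$ is computed from a resample. This quantile is at most $\delta_n$, by (1) applied to $P_n$. We keep $\delta_n$ because its guarantee is uniform in $P$ and valid for each $n$.

**Example 2.6 (Folds).** Let $D$ and $R$ be arbitrary, and suppose that all crests of $p_0$ have order at most three. This covers a mode that is about to be born at a fold. By Lemma 2.1(a), $\widehat N$ counts every bar longer than $Cn^{-3/4}$ with probability at least $1-\alpha$, uniformly over a neighborhood of $P_0$.

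### 2.3 Lower Bounds

We now unfold a crest of order $k$ into a bar of lifetime about $s^k$. This bar will be sensitive to a relative change of size $s^{k-1}$ in the distribution.

Let $P_0\in\mathcal M_R$ have a crest $x_0$ of finite order $k\ge3$. Use the coordinates of (4), let $\nu$ be the tilted law, and write $g(u)-g(0)=c_ku^k+O(u^{k+1})$. We call the crest *unfoldable* if there is a probability measure $\mu$ on $B_R-x_0$, with mean zero, such that
$$c_k\,\kappa<0,\qquad\text{where}\quad\kappa=\frac12\Big(\int y_1^2\,d\mu-1\Big).$$
There are two cases that we need.

- If $P_0\in\mathcal M_{R'}$ for some $R'<R$, let $\mu$ be the law of $((1+\eta)U,V)$, for a small $\eta$ of the appropriate sign.
- If $P_0=P^{(m)}$ and $R>1$, let $\mu$ put mass $1/2$ at each of $\pm R$ on the axis. This works by (5), even when $R=z_m$.

For $A$ in a bounded set and small $s>0$, let $P_{s,A}\in\mathcal M_R$ be the distribution whose tilted law at $x_0$ is
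$$\frac{(1+As^{k-1}y_1)\,\nu+s^{k-2}\mu}{1+s^{k-2}}.$$
Uniformly on the support,
$$dP_{s,A'}/dP_{s,A}=1+O(s^{k-1}|A-A'|).\tag{6}$$

**Lemma 2.7 (Unfolding).** *There is a nondegenerate compact interval $\mathcal I$ such that, for small $s$ and $A\in\mathcal I$, the function $p_{s,A}$ has a bar, other than the oldest, whose lifetime $L_s(A)$ satisfies*
$$cs^k\le L_s(A)\le Cs^k,\qquad|L_s'(A)|\ge cs^k.$$

*Proof.* By (2),
$$\frac{p_{s,A}(x_0+x)}{p_{s,A}(x_0)}=\frac{p_0(x_0+x)}{p_0(x_0)}\cdot\frac{1+As^{k-1}H_1(x)+s^{k-2}H_2(x)}{1+s^{k-2}},\tag{7}$$
where, for $x=(u,v)$,
$$H_1(x)=\frac{\int y_1e^{x\cdot y}d\nu}{\int e^{x\cdot y}d\nu}=u+O(|x|^2),$$
$$H_2(x)=\frac{\int e^{x\cdot y}d\mu}{\int e^{x\cdot y}d\nu}=1+\kappa u^2+O(|u||v|+|v|^2+|x|^3).$$

Substitute $x=(s\tilde u,\ v(s\tilde u)+s^{k/2}\tilde v)$, whose second coordinate is $O(s^{3/2})$. Let $G_{s,A}(\tilde u,\tilde v)$ be $s^{-k}$ times the logarithm of (7). As $s\to0$,
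$$G_{s,A}(\tilde u,\tilde v)\longrightarrow\Gamma_A(\tilde u)-\tfrac12\tilde v^\top(I-\Sigma)\tilde v,\qquad\Gamma_A(\tilde u)=c_k\tilde u^k+\kappa\tilde u^2+A\tilde u.\tag{8}$$
The convergence is locally uniform for complex $(\tilde u,\tilde v,A)$, so all derivatives converge as well.

Fix a small $A_0>0$. We claim that there are points $u_0,u_1,u_2,u_3$, in increasing or decreasing order, with
$$\Gamma_{A_0}(u_0)<\Gamma_{A_0}(u_2)<\Gamma_{A_0}(u_1)<\Gamma_{A_0}(u_3),$$
such that $u_1$ and $u_2$ are the only critical points from $u_0$ to $u_3$, and both are nondegenerate. Since $c_k\kappa<0$, there are three cases.

- If $k$ is odd, there is one local maximum $u_1$ and one local minimum $u_2$.
- If $k$ is even and $c_k<0$, there are two maxima of different heights. Take the lower one as $u_1$, and the minimum as $u_2$.
- If $k$ is even and $c_k>0$, there are two minima of different heights. Take the maximum as $u_1$, and the higher minimum as $u_2$.

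In each case $u_0$ and $u_3$ can be chosen as required. The configuration persists for $A$ in a small interval $\mathcal I$ about $A_0$, with $u_1$ and $u_2$ depending smoothly on $A$.

Consider the box where $\tilde u$ runs from $u_0$ to $u_3$ and $|\tilde v|\le M$. Choose $M$ so that the limit in (8) is less than $\Gamma_A(u_2)-1$ when $|\tilde v|=M$. For small $s$, the function $G_{s,A}$ is strictly concave in $\tilde v$ on the box. Its profile $\max_{\tilde v}G_{s,A}$ converges with all derivatives to $\Gamma_A$, and so has the same configuration.

The component born at the local maximum of this profile stays inside the box at all levels above that of the local minimum. At that level, the ridge joins it to a higher point over $u_3$. These two critical points therefore form a bar.

Since $p_{s,A}(x_0)\to p_0(x_0)$ in $C^1(\mathcal I)$, we obtain
$$s^{-k}L_s(A)\longrightarrow p_0(x_0)\{\Gamma_A(u_1)-\Gamma_A(u_2)\}\qquad\text{in }C^1(\mathcal I).$$
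The limit is positive, and its derivative is $p_0(x_0)(u_1-u_2)\ne0$. ∎

**Theorem 2.8 (Lower Bounds from a Flat Crest).** *Let $R>1$.*

(a) *If $k=k_D(R)$ is finite and is attained at an unfoldable crest, then $r_n(\tau)\ge c\min\{\tau,\ n^{-1/2}\tau^{1/k}\}$.*

(b) *If $m\ge2$ and $z_m\le R$, then $\varepsilon_n\ge cn^{-m/(2m-1)}$ for large $n$, in every dimension.*

*Proof.* (a) Take $s$ to be a small multiple of $\tau^{1/k}$, so that $L_s\le\tau$ on $\mathcal I$. Let $\mathcal I'\subseteq\mathcal I$ be an interval of length $\Delta=\min\{|\mathcal I|,\ c_0n^{-1/2}s^{1-k}\}$. For small $c_0$, (6) shows that Lemma 1.3 applies to any two parameters in $\mathcal I'$.

The image $L_s(\mathcal I')$ is an interval of length at least $cs^k\Delta$. The number of bars is bounded on $\mathcal M_R$, so $L_s(A)=\ell_{j(A)}(p_{s,A})$ for an index $2\le j(A)\le C$. By the pigeonhole principle, there are $A,A'\in\mathcal I'$ with $j(A)=j(A')$ and $|L_s(A)-L_s(A')|\ge cs^k\Delta$. Lemma 1.3 gives $r_n(\tau)\ge c\min\{s^k,\ n^{-1/2}s\}$.

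(b) Unfold $P_0=P^{(m)}$, with $k=2m$. All the measures involved lie on one axis, and so do all critical points. We may therefore work on $[-R,R]$.

The derivative $p_0'(u)$ is a positive multiple of $e^{-u^2/2}\sum_i\omega_i(y_i-u)e^{uy_i}$. A sum of $m$ distinct real exponentials with linear coefficients has at most $2m-1$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V). By (5), the origin accounts for all of them. Hence $|(\log p_0)'(u)|\ge c|u|^{k-1}$ on $[-R,R]$.

Choose $A_1$ so large that $\Gamma_{A_1}'$ has exactly one real zero, and this zero is simple. By (7) and $H_2'(0)=0$,
$$(\log p_{s,A_1})'(u)=(\log p_0)'(u)+O(s^{k-1}+s^{k-2}|u|).$$
So every critical point satisfies $|u|\le Cs$. In this range, (8) shows that there is only one critical point when $s$ is small.

Thus $\ell_2(p_{s,A_1})=0$, while $\ell_2(p_{s,A_0})\ge cs^k$ by Lemma 2.7. Take $s^{k-1}$ to be a small multiple of $n^{-1/2}$, and apply (6) and Lemma 1.3. ∎

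Beyond the radius $\sqrt2$, symmetry produces a perfectly flat ridge. For $D\ge2$, write points as $(r,\theta,z)$, with polar coordinates in the first two variables.

**Theorem 2.9 (Lower Bounds from Symmetry).** *Let $P_0\in\mathcal M_R$ be invariant under rotations of $\theta$ and supported in $\{r>\sqrt2\}$. Fix $J>N(p_0)$, and let $dP_\eta=(1+\eta\cos J\theta)\,dP_0$ for $0<\eta\le1$. Then*
$$\ell_J(p_0)=0,\qquad c\eta\le\ell_J(p_\eta)\le2\eta.$$
*Consequently, $\varepsilon_n\ge cn^{-1/2}$ and $r_n(\tau)\ge c\min\{\tau,n^{-1/2}\}$.*

*Proof.* At a point $x$ with $r=0$, the Laplacian of $p_0$ in the first two variables is
$$\int(y_1^2+y_2^2-2)\,\varphi(x-y)\,P_0(dy)>0.$$
So $p_0$ attains its maximum $M$ at a point $(r_*,\theta,z_*)$ with $r_*>0$.

Integrating over the angle gives $p_\eta=p_0+\eta\,a(r,z)\cos J\theta$, where
$$a(r,z)=(2\pi)^{-D/2}\int e^{-(r^2+r'^2+|z-z'|^2)/2}\,I_J(rr')\,P_0(dr',d\theta',dz')$$
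and $I_J$ is the modified Bessel function. The function $a$ is positive for $r>0$ and vanishes at $r=0$.

Consider the $J$ wedges $\{r>0,\ |\theta-2\pi i/J|<\pi/J\}$. Intersect them with a large open ball, outside which $2p_0<M$. On the boundary of each resulting set, $p_\eta\le M$. Inside each one, $p_\eta$ takes the value $M+\eta\,a(r_*,z_*)$. Lemma 1.1(b) gives the lower bound on $\ell_J(p_\eta)$. The upper bound follows from $\ell_J(p_0)=0$ and $\|p_\eta-p_0\|_\infty\le\eta$.

Finally, apply Lemma 1.3 with $\eta=(1-2\alpha)/\sqrt n$ for $\varepsilon_n$, and with $\eta=\min\{\tau/2,(1-2\alpha)/\sqrt n\}$ for $r_n(\tau)$. ∎

**Example 2.10 (Torus).** Chazal et al. (2013) sample uniformly from a torus with radii $1.5$ and $0.8$, and use the bandwidth $0.25$. The torus stays $2.8$ bandwidths from its axis, so Theorem 2.9 applies. There are distributions on this torus, with density $1+O(n^{-1/2})$ relative to the uniform law, that have extra bars of lifetime at least $cn^{-1/2}$. No count that is valid at the uniform law reports all of these bars with probability $1-\alpha$. At this example, the bootstrap threshold can be improved by at most a constant factor.

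### 2.4 Rates

We can now assemble the bounds.

**Theorem 2.11 (Rates for Short Bars).** *Fix $D$, $R>1$ and $\alpha\in(0,1/2)$. The following hold for large $n$, uniformly in $0<\tau\le1$.*

(a) *If $D=1$ and $z_m\le R<z_{m+1}$, or if $D\ge2$, $R<\sqrt{3/2}$ and $m=2$, then*
$$\varepsilon_n\asymp n^{-m/(2m-1)},\qquad r_n(\tau)\asymp\min\{\tau,\ n^{-1/2}\tau^{1/(2m)}\}.$$

(b) *If $D\ge2$ and $R>\sqrt2$, then $\varepsilon_n\asymp n^{-1/2}$ and $r_n(\tau)\asymp\min\{\tau,n^{-1/2}\}$.*

(c) *If $D\ge2$ and $R<\sqrt2$, then $k=k_D(R)$ is finite, and*
$$\varepsilon_n\le Cn^{-k/(2k-2)},\qquad r_n(\tau)\le C\min\{\tau,\ n^{-1/2}\tau^{1/k}\}.$$
*The bound on $r_n(\tau)$ has the exact order, except possibly for a set of radii that is finite in each interval $(1,R_0]$ with $R_0<\sqrt2$.*

(d) *If $D\ge2$ and $R=\sqrt2$, then $\varepsilon_n=o(n^{-1/2})$.*

*The count of steep caps attains every one of these upper bounds on $\varepsilon_n$.*

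*Proof.* In (a) and (c), Theorem 2.2 and Lemma 2.1 give $(C_k)$ with $k=k_D(R)$. In (b), we use $(C_\infty)$. The upper bounds then follow from Theorems 2.4 and 2.5.

The lower bounds in (a) follow from Theorem 2.8, because the crest of $P^{(m)}$ is unfoldable. Those in (b) follow from Theorem 2.9, applied to the uniform law on a circle of radius $R$.

In (c), suppose that $k_D(R')=k_D(R)$ for some $R'<R$. Then the largest order is attained at an unfoldable crest, and Theorem 2.8(a) applies. The function $k_D$ is nondecreasing, integer-valued and bounded on $(1,R_0]$, so this condition fails at only finitely many radii there.

For (d), fix $\eta>0$. By Theorem 2.2(c) and Lemma 2.1(b), every cap of depth $\eta\delta_n$ has radius less than $\eta/3$ when $n$ is large. Theorem 2.5 and Lemma 1.1(a) give $\varepsilon_n\le\eta\delta_n$. ∎

**Example 2.12 (Staircase).** On the line, $z_2=1$, $z_3=\sqrt3$, $z_4\approx2.33$ and $z_5\approx2.86$. On the three intervals between these values, the resolution has order $n^{-2/3}$, $n^{-3/5}$ and $n^{-4/7}$. Since $z_m\sim2\sqrt m$, the exponent exceeds $1/2$ by $(1+o(1))R^{-2}$ as $R\to\infty$.

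### 2.5 Discussion

A bottleneck ball assigns the same uncertainty to every bar. Theorem 2.11 shows when this loses information in degree zero. On the line, and in any dimension for $R<\sqrt2$, the lifetimes of short bars can be estimated polynomially more accurately than those of long ones. For $D\ge2$ and $R>\sqrt2$, the bootstrap threshold has the best possible order in the worst case. Even there, Example 2.6 gives neighborhoods on which steep caps do better.

Several questions remain open. For $D\ge2$ and $\sqrt{3/2}\le R\le\sqrt2$, we have not determined the exact order of $\varepsilon_n$. We do not know the jumps of $k_D$ in this range, and an unfolding may create very short bars elsewhere that disturb the count. We have not treated homology in positive degrees, other kernels, or bandwidths that shrink with $n$. Our constants come from compactness arguments, so the results do not say at which sample size the gain becomes visible.
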